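# On the Last Iterate of Following the Pruned Leader: A Bounded State Is Not Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaisen and Iosifidis (2025) showed that optimistic Follow the Regularized Leader (FTRL) attains optimal dynamic regret once pruning keeps its state small. We ask how much pruning such learners need in order to converge when they play against each other. A small state does not suffice. For every large horizon $T$, we construct a zero-sum game of dimension $O(\log T)$ in which optimistic FTRL keeps a bounded state without any pruning, yet has a constant duality gap at round $T$. Pruning only above a threshold $B$ therefore leaves a worst-case error floor, which we determine to be $\tilde\Theta(B)$. In contrast, limiting the *age* of the retained history suffices in every affine monotone game. Pruning a fraction $\theta$ per round gives the tight, dimension-free rate $\Theta(1/(\theta\sqrt T))$, and pruning once in every $k$ rounds gives $O_k(1/\sqrt T)$. Neither rule needs a smaller step size or coordinated pruning.

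## 1 Introduction

We study online learners in a repeated game. At round $t$, player $i$ picks $x_t^i$ from a compact convex set $\mathcal X^i$ and observes the gradient of its own cost. We collect the actions in $x_t\in\mathcal X\doteq\prod_i\mathcal X^i$ and the gradients in $g_t=F(x_t)$. The quality of the current play is measured by
$$\operatorname{Gap}(x)\doteq\max_{u\in\mathcal X}\langle F(x),x-u\rangle ,$$
which is the duality gap in a bilinear zero-sum game. We seek *uniform last-iterate* bounds: bounds on $\operatorname{Gap}(x_T)$ that involve no condition number of the game.

### 1.1 Background and Motivation

FTRL computes its action from the sum of all past gradients, and this causes two known failures. A single learner can suffer linear dynamic regret (Jacobsen and Cutkosky, 2022). Two optimistic learners can have a constant duality gap at arbitrarily late rounds (Cai et al., 2024). Both counterexamples build up a large gradient sum, which then takes a long time to cancel.

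The algorithm `OptFPRL` of Mhaisen and Iosifidis (2025) repairs the first failure. It *prunes* the gradient sum by adding normal vectors of the feasible set, and its dynamic regret is controlled by the norm of the resulting state. The authors also suggest three ways to stay closer to lazy FTRL: reducing the magnitude of pruning, delaying it, and making it conditional.

Which of these relaxations also repair the second failure? The counterexamples suggest that any rule that keeps the state bounded should do so. We show that this is false. The first two relaxations preserve last-iterate convergence. A threshold condition destroys it, although it leaves the dynamic regret bound essentially unchanged.

### 1.2 Methodology and Contributions

Call the difference between the unconstrained FTRL iterate and its projection the *excess*. The table lists our worst-case bounds on $\operatorname{Gap}(x_T)$ for large $T$. The unit is $R^2/\eta$, where $R$ is the radius of $\mathcal X$ and $\eta$ is the step size.

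| Pruning rule | Lower bound | Upper bound |
|---|---|---|
| A fraction $\theta$ of the excess, every round | $1/(\theta\sqrt T)$ | $1/(\theta\sqrt T)$ |
| All of the excess, once in every $k$ rounds | $k/\sqrt T$ | $e^{O(k^6)}/\sqrt T$ |
| Only the excess beyond norm $B$ | $B/R$ | $1/\sqrt T+(B/R)\log(2R/B)$ |

Standard last-iterate proofs compare consecutive iterates and show that a residual decreases. Retained history breaks this monotonicity. For the first two rows, we instead compare the current iterate with all earlier ones, using geometric weights. For the threshold lower bound, we construct a trajectory that visits the vertices of a simplex at geometrically increasing speed, while the payoffs cancel the state that it leaves behind.

## 2 Related Work

**Pruning and partial laziness.** Mhaisen and Iosifidis (2026) analyze pruning every $k$ rounds and determine which $k$ preserve optimal dynamic regret. Neither of their two papers treats games. With a constant step and full pruning, the update below is the forward-reflected-backward method of Malitsky and Tam (2020), whose energy function we adapt in Lemma 4.1. Pruning a constant fraction gives an optimistic iteration on the normal map of Robinson (1992). To our knowledge, no uniform last-iterate rate was known for the partial rules considered here.

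**Last-iterate convergence and forgetfulness.** Optimistic gradient descent has rate $O(1/\sqrt T)$ in constrained monotone games (Cai et al., 2022; Gorbunov et al., 2022), matching the lower bound of Golowich et al. (2020). The closest negative result is that of Cai et al. (2024), who attribute the failure of optimistic FTRL to a lack of forgetfulness. Cai et al. (2025) and Lazarsfeld et al. (2026) extend this study to random and best iterates. In the example of Cai et al. (2024), the state grows with the horizon. Our example fails with a bounded state, and our upper bounds give two precise forms of forgetfulness that suffice.

**Origins of the techniques.** Summing normal-cone inequalities across time follows the multiplier method of Zames and Falb (1968); see also Lessard et al. (2016). The halving argument for Theorem 3.6 is in the spirit of Shamir and Zhang (2013). Passing energy through successively faster stages, as in Theorem 3.5, is reminiscent of the cascade of Tao (2016).

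## 3 `OptFPRL` with Partial Pruning

We use the fixed regularizer $\|x\|^2/(2\eta)$ and linear predictions $\tilde g_t$. Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $p_{1:t}=\sum_{s=1}^t p_s$. Every line of Algorithm 1 decomposes across players.

> **Algorithm 1.** Set $x_0=\Pi(0)$. For $t=1,2,\dots$:
> 1. Compute $x_t^{\rm uc}=-\eta(p_{1:t-1}+\tilde g_t)$ and play $x_t=\Pi(x_t^{\rm uc})$.
> 2. Observe $g_t$ and form the excess $n_t=x_t^{\rm uc}-x_t$.
> 3. Each player picks $\theta_t^i\in[0,1]$ and prunes $q_t^i=\theta_t^i n_t^i$.
> 4. Set $p_t=g_t+q_t/\eta$.

The choice $\theta_t^i\equiv0$ is optimistic FTRL, and $\theta_t^i\equiv1$ is the pruning rule of `OptFPRL`. We call $b_t\doteq n_t-q_t$ the *backlog*, and set $b_0=-x_0$, $x_{-1}=x_0$ and $\tilde g_0=g_0$. The vectors $n_t,q_t,b_t$ lie in the normal cone of $\mathcal X$ at $x_t$. For $t\ge1$,
$$x_t+n_t=x_{t-1}+b_{t-1}-\eta(g_{t-1}-\tilde g_{t-1}+\tilde g_t).\tag{1}$$
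The state equals $p_{1:t}=g_t-\tilde g_t-(x_t+b_t)/\eta$, so bounding the backlog bounds the state. This is all that dynamic regret requires, as the following adaptation of the analysis of Mhaisen and Iosifidis (2025) shows.

**Proposition 3.1.** *Let $\|x\|\le R$ on $\mathcal X$, let $\|b_t\|\le B$ for $t\geq1$, and put $\epsilon_t=\|g_t-\tilde g_t\|$. For arbitrary gradients, predictions and comparators $u_t\in\mathcal X$,*
$$\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_{t=1}^T\epsilon_t^2+\sum_{t=1}^{T-1}\Big(\frac{2R+B}{\eta}+\epsilon_t\Big)\|u_{t+1}-u_t\|.$$

### 3.1 Last-Iterate Guarantees

**Settings 1.** Let $\|x\|\le R$ on $\mathcal X$. Let $F(x)=Ax+F(0)$, where $\langle Az,z\rangle\ge0$ for all $z$ and $\eta\|A\|\le1/4$. The players receive $g_t=F(x_t)$ for $t\ge0$ and predict $\tilde g_t=g_{t-1}$ for $t\geq 1$.

This covers bilinear zero-sum games, zero-sum polymatrix games and monotone quadratic games. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

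#### 3.1.1 Proportional Pruning

**Theorem 3.2.** *Under Settings 1, let $0<\theta\le1/2$ and suppose that $\theta_t^i\ge\theta$ for all $i$ and $t$. Then, for all $T\ge\theta^{-2}$,*
$$\operatorname{Gap}(x_T)\lesssim\frac{R^2}{\eta\,\theta\sqrt T}.$$

**Remarks.** The fractions may be adaptive and may differ between players. The admissible step size does not depend on $\theta$.

#### 3.1.2 Delayed Pruning

**Theorem 3.3.** *Under Settings 1, suppose that for each player $i$, every $k$ consecutive rounds contain one with $\theta_t^i=1$. Then, for all $T>k$,*
$$\operatorname{Gap}(x_T)\le e^{O(k^6)}\frac{R^2}{\eta\sqrt T}.$$

One lower bound applies to both of the preceding rules.

**Theorem 3.4.** *Let $T$ exceed an absolute constant, and let $8\le k<T$. There is a two-player bilinear zero-sum game satisfying Settings 1 in which every run with $\sum_{t=T-k}^{T-1}\theta_t^i\le1/2$ for both players has*
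$$\operatorname{Gap}(x_T)\gtrsim\frac{R^2}{\eta}\min\Big(1,\frac k{\sqrt T}\Big).$$

**Remarks.** For a constant fraction $\theta\le1/16$, take $k=\min(\lfloor1/(2\theta)\rfloor,T-1)$. This shows that Theorem 3.2 is tight in both $\theta$ and $T$. In particular, a horizon-dependent fraction makes the worst-case gap vanish if and only if $\theta\sqrt T\to\infty$. Theorem 3.3 is tight in $T$, but we do not determine the correct dependence on $k$.

#### 3.1.3 Thresholded Pruning

**Theorem 3.5.** *Let $0<B\le R$, let $\rho\ge2$ be an integer, and let $T\ge224\rho$. There is a two-player bilinear zero-sum game satisfying Settings 1, with at most $2+\log_\rho T$ coordinates per player, in which unpruned optimistic FTRL satisfies*
$$\max_{t\le T}\|n_t\|\le B\qquad\text{and}\qquad\operatorname{Gap}(x_T)\gtrsim\frac{RB}{\eta\rho}.$$

**Theorem 3.6.** *Under Settings 1, let $0<B\le R$ and suppose that $\|b_t\|\le B$ for all $t\ge1$. Then, for all $T\geq2$,*
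$$\operatorname{Gap}(x_T)\lesssim\frac R\eta\Big(\frac R{\sqrt T}+B\log\frac{2R}B\Big).$$

**Remarks.** In the game of Theorem 3.5, a rule that ignores excesses of norm at most $B$ never prunes. The lower bound therefore applies to every such rule, including the cap $\theta_t^i=(1-B/\|n_t^i\|)_+$. With $\rho=2$, the two theorems determine the error floor of the cap in two-player games up to a logarithm. Yet the cap changes the bound of Proposition 3.1 by a factor of at most $3/2$. In fixed dimension $n\ge4$, taking $\rho=\lceil T^{1/(n-2)}\rceil$ rules out any rate faster than $T^{-1/(n-2)}$.

As in Cai et al. (2024), the hard games depend on $T$. Our constructions also choose the position of $\mathcal X$ relative to the center of the regularizer.

## 4 Tools for the Last-Iterate Analysis

Put $v_t=x_t-x_{t-1}$, $c_t=n_t-b_{t-1}$ and $K=\eta A$. Under Settings 1, equation (1) reads
$$c_t=-v_t-\eta F(x_t)+K(v_t-v_{t-1}).\tag{2}$$
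Since $\langle b_{t-1},v_t\rangle\le0$, every $u\in\mathcal X$ satisfies
$$\langle c_t,x_t-u\rangle\ge\langle n_t,x_t-u\rangle-\langle b_{t-1},x_{t-1}-u\rangle .\tag{3}$$
We also have $\langle n_t,x_t-u\rangle\ge\langle b_t,x_t-u\rangle\ge0$. Define
$$Q(\delta,w)\doteq\tfrac12\|\delta\|^2-\langle Kw,\delta\rangle+\tfrac14\|w\|^2 .$$
Then $\frac18(\|\delta\|^2+\|w\|^2)\le Q(\delta,w)\le\|\delta\|^2+\|w\|^2$, so $\sqrt Q$ is a norm.

**Lemma 4.1 (Comparison).** *If $\delta=\delta'+w$ and $w+K\delta-K(w-w')=-e$, then*
$$Q(\delta,w)+\tfrac18\|w\|^2\le Q(\delta',w')-\langle e,\delta\rangle .$$

*Proof.* Take the inner product with $\delta$. Using $\langle K\delta,\delta\rangle\ge0$ and $2\langle w,\delta\rangle=\|\delta\|^2-\|\delta'\|^2+\|w\|^2$, we get
$$Q(\delta,w)-Q(\delta',w')+\tfrac14\|w\|^2+\tfrac14\|w'\|^2+\langle Kw',w\rangle\le-\langle e,\delta\rangle .$$
Finally, $|\langle Kw',w\rangle|\le\frac18(\|w\|^2+\|w'\|^2)$. ∎

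**Lemma 4.2 (Movement and Pairs of Rounds).** *Let $Q_{t,s}\doteq Q(x_t-x_s,v_t-v_s)$. Under Settings 1, every pruning rule satisfies*
$$\sum_{t\ge1}\|v_t\|^2\le4R^2,\tag{4}$$
$$Q_{t,s}+\tfrac18\|v_t-v_s\|^2\le Q_{t-1,s-1}-\langle c_t-c_s,x_t-x_s\rangle\qquad(t>s\ge1).\tag{5}$$

*Proof.* For (5), subtract (2) at rounds $t$ and $s$ and apply Lemma 4.1.

For (4), take $x^*$ with $\operatorname{Gap}(x^*)=0$, which exists by Brouwer's theorem. Apply Lemma 4.1 with $\delta=x_t-x^*$, $w=v_t$, $w'=v_{t-1}$ and $e=c_t+\eta F(x^*)$. By (3), the nonnegative quantity $Q(x_t-x^*,v_t)+\langle b_t,x_t-x^*\rangle$ drops by at least $\frac18\|v_t\|^2$ at round $t$. Its initial value is $\frac12\|x^*\|^2-\frac12\|x_0\|^2\le R^2/2$. ∎

### 4.1 Rate Derivation

*Proof of Theorem 3.2.* Let $\beta=1-\theta$, and define
$$G_t=\sum_{s=1}^{t-1}\beta^{t-s}\langle n_t,x_t-x_s\rangle,\qquad\Psi_t=G_t+\sum_{s=1}^{t-1}\beta^{t-s}Q_{t,s},\qquad S_t(u)=\sum_{s=1}^t\beta^{t-s}\langle c_s,x_s-u\rangle .$$
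For $s\ge1$ and $u\in\mathcal X$, the hypothesis gives $\langle b_s,x_s-u\rangle\le\beta\langle n_s,x_s-u\rangle$. Together with (3), this yields
$$S_t(u)\ge-2R^2\beta^{t-1},\qquad\sum_{s=1}^{t-1}\beta^{t-s}\langle c_t,x_t-x_s\rangle\ge G_t-\beta^2G_{t-1}.$$
The first inequality follows by telescoping, and its right side accounts for $b_0$. Put $S_t^+=S_t(x_t)+2R^2\beta^{t-1}\ge0$. Sum (5) over $s$ with weights $\beta^{t-s}$, and use $Q_{t-1,0}\le8R^2$. For $t\ge2$ we obtain
$$\Psi_t+\theta G_{t-1}+S_t^+\le\Psi_{t-1}+10R^2\beta^{t-1}.\tag{6}$$

Since $\Psi_1=0$, summing (6) gives $\sum_tG_t\le10R^2/\theta^2$. By (4), $\sum_{t>m}Q_{t,t-m}\lesssim m^2R^2$. Hence $\sum_t\Psi_t\lesssim R^2/\theta^3$. For each $1\le t<T$, (6) also gives $\Psi_T+S_T^+\le\Psi_t+10R^2\beta^t/\theta$. Averaging over $t$,
$$\Psi_T+S_T^+\lesssim\frac{R^2}{\theta^3T}.\tag{7}$$

It remains to pass to the gap. For $u\in\mathcal X$,
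$$\eta\langle F(x_T),x_T-u\rangle\sum_{s=1}^T\beta^{T-s}=\sum_{s=1}^T\beta^{T-s}\langle c_s+\eta F(x_T),x_T-u\rangle+S_T(x_T)-S_T(u).$$
The weights sum to at least $1/(2\theta)$, and $S_T(x_T)-S_T(u)\le S_T^+$. By (2), $\|c_s+\eta F(x_T)\|\lesssim\sum_{j=0}^2\|x_T-x_{s-j}\|$. Since $\beta\ge1/2$, Cauchy–Schwarz bounds the weighted sum of these norms by $O(\sqrt{\Psi_T/\theta}+\beta^TR)$. Using (7) and $\beta^T\le1/(\theta T)$,
$$\eta\operatorname{Gap}(x_T)\lesssim R\sqrt{\theta\Psi_T}+\theta\beta^TR^2+\theta S_T^+\lesssim R^2\Big(\frac1{\theta\sqrt T}+\frac1{\theta^2T}\Big).$$
The first term dominates when $T\ge\theta^{-2}$. ∎

**Outline of the other proofs.** Under delayed pruning, the telescoping above fails on the rounds without pruning. We charge these rounds to nearby pruning rounds, and choose $\beta$ so that the remaining error is absorbed by the term $\frac18\|v_t-v_s\|^2$ in (5). For Theorem 3.6, we repeatedly compare the run with a fully pruned copy. Appendices A–C contain the complete proofs.

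## 5 Conclusion

Pruning rules with the same order of dynamic regret can behave very differently in self-play. A bound on the size of the retained history suffices for tracking a moving comparator, but leaves an error floor in the last iterate. Geometric forgetting and periodic forgetting both restore the $1/\sqrt T$ rate. We leave open whether the constant in Theorem 3.3 can be polynomial in $k$, and whether the logarithm in Theorem 3.6 is necessary. Nonlinear games and adaptive regularization are also open.

# Appendix

## A Missing Proofs of the Upper Bounds

### A.1 Proof of Proposition 3.1

Let $e_t=\eta(g_t-\tilde g_t)$ and $\phi_t(u)=\frac12\|x_t-u\|^2+\langle b_t-e_t,x_t-u\rangle$. By (1), $\eta g_t=-v_t-c_t+e_t-e_{t-1}$. Inequality (3) holds for arbitrary gradients, so
$$\eta\langle g_t,x_t-u\rangle\le\phi_{t-1}(u)-\phi_t(u)-\langle e_{t-1},v_t\rangle-\tfrac12\|v_t\|^2\le\phi_{t-1}(u)-\phi_t(u)+\tfrac12\|e_{t-1}\|^2 .$$
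Take $u=u_t$ and sum. On $\mathcal X$ we have $\phi_0\le R^2/2$ and $\phi_T\ge-\frac12\|e_T\|^2$, and $\phi_t$ is $(2R+B+\eta\epsilon_t)$-Lipschitz for $t\geq1$. The claim follows. ∎

### A.2 Proof of Theorem 3.3

Write $V[s,t]=\sum_{\tau=s}^t\|v_\tau\|^2$, with $v_\tau=0$ for $\tau>T$. Write $\Lambda(s,t)=\langle b_s,x_s-x_t\rangle\ge0$.

**Step 1: consequences of bounded delay.** Fix a player and a round $t>k$. Unroll $n_t=c_t+(1-\theta_{t-1})n_{t-1}$ back to the last full pruning. This gives $n_t=m_t\bar c_t$, where $1\le m_t\le k$ and $\bar c_t$ is a convex combination of $c_{t-k+1},\dots,c_t$. Let $\iota(t)\in(t-k,t]$ be the same combination of the indices.

These coefficients depend on the player. On joint vectors they act as diagonal matrices with the same bounds, so the estimates below hold jointly.

The vector $\bar c_t$ is normal at $x_t$. By (2), $\|c_\tau-c_{\tau-1}\|\lesssim\sum_{j=0}^2\|v_{\tau-j}\|$. Hence $\|\bar c_T+\eta F(x_T)\|\lesssim\sum_{\tau=T-k}^T\|v_\tau\|$, and
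$$\eta\operatorname{Gap}(x_T)\lesssim R\sqrt{kV[T-k,T]}.\tag{8}$$
Similarly, for $k<s<t$,
$$\Lambda(s,t)\le k\langle\bar c_s-\bar c_t,x_s-x_t\rangle\lesssim k(t-s+k)\,V[s-k,t].\tag{9}$$

Now let $3k<s\le T-2k$. For each player, choose full pruning rounds $t^-\in(s-2k,s-k]$ and $t^+\in[s+k,s+2k)$. Then $\iota(s)=\alpha\iota(t^-)+(1-\alpha)\iota(t^+)$ for some $\alpha\in[0,1]$.

The expression $\bar c_s-\alpha\bar c_{t^-}-(1-\alpha)\bar c_{t^+}$ vanishes whenever $c_\tau$ is affine in $\tau$. Its coefficients are supported in $(s-3k,s+2k)$ and have absolute sum at most $2$. Two summations by parts therefore write it as a combination of second differences of $c$, with coefficients $O(k)$. By (2), these second differences are controlled by first differences of $v$.

Multiply the expression by $(1-\theta_s)m_s\le k$ and call the result $\zeta_s$. Since $\bar c_{t^\pm}=q_{t^\pm}/m_{t^\pm}$ and $\langle q_t,x_s-x_t\rangle\le0$, every $u\in\mathcal X$ satisfies
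$$\langle b_s,x_s-u\rangle\le k\sum_{|t-s|<2k}\langle q_t,x_t-u\rangle+\langle\zeta_s,x_s-u\rangle,\qquad\|\zeta_s\|\lesssim k^2\sum_{\tau=s-3k+1}^{s+2k}\|v_\tau-v_{\tau-1}\|.\tag{10}$$

**Step 2: choice of the window and the weights.** Let $\gamma_0=1/(Ck^4)$ and $\Gamma=Ck^3$, for a large absolute constant $C$. Take $J=O(k^6)$ from Lemma C.1, and put $W=2^J/\gamma_0=e^{O(k^6)}$. If $T\le100W$, the theorem follows from (8) and (4).

Otherwise, by (4) and averaging, some integer $a\in[T/4,T/2]$ satisfies
$$\sum_\tau e^{-|\tau-a|/(4W)}\|v_\tau\|^2\lesssim WR^2/T.$$
Apply Lemma C.1 to $x_a,\dots,x_T$. It provides $\gamma\in[1/W,\gamma_0]$ and $\beta=1-\gamma$, and we use its notation $\mathcal D$ and $Z_m$. Note that $\beta^{4k}\ge1/2$.

Call a term *negligible* if it is at most $W^{O(1)}R^2/T$. We have $\beta^m\le e^{-m/W}$ and $V[a-k,a+2m+3k]\lesssim e^{m/(2W)}WR^2/T$. Therefore
$$\sum_{m\ge1}\beta^m(m+k)^3\,V[a-k,a+2m+3k]\quad\text{is negligible.}\tag{11}$$

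**Step 3: summing over pairs.** Define the nonnegative quantities
$$\Psi=\sum_{a<s<T}\beta^{T-s}Q_{T,s},\qquad\mathcal P=\sum_{a<s,t\le T}\beta^{|t-s|}\langle q_s,x_s-x_t\rangle .$$
Since $\|v_\tau\|\le\|x_T-x_\tau\|+\|x_T-x_{\tau-1}\|$, we have $V[T-3k,T]\lesssim\Psi$. Sum (5) over $a<s<t\le T$ with weights $\beta^{t-s}$:
$$\Psi+\tfrac18\mathcal D+\sum_{a<s,t\le T}\beta^{|t-s|}\langle c_s,x_s-x_t\rangle\le\sum_{m=1}^{T-a-1}\beta^mQ_{a+m,a}.$$
The right side is negligible by (11). By (3),
$$\langle c_s,x_s-x_t\rangle\ge\langle q_s,x_s-x_t\rangle+\Lambda(s,t)-\Lambda(s-1,t).$$
Sum by parts in $s$. The terms $\Lambda(a,t)$ are negligible by (9) and (11). For $s>a$, the coefficient of $\Lambda(s,t)$ is nonnegative if $s\ge t$, and equals $-\gamma\beta^{t-s-1}$ if $s<t$. Thus
$$\Psi+\tfrac18\mathcal D+\mathcal P\le2\gamma\sum_{a<s<s+m\le T}\beta^m\Lambda(s,s+m)+\text{negligible}.\tag{12}$$

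**Step 4: absorbing the right side.** We split the pairs $(s,m)$ into three groups.

- The pairs with $s\le a+m+3k$ are negligible, by (9) and (11).
- There are $O(k^2)$ pairs with $s>T-2k$. By (9), they contribute $O(\gamma k^4V[T-3k,T])$, which is at most $\Psi/2$.
- For every other pair, add $\Lambda(s,s-m)\ge0$ and apply (10) with $u=x_{s+m}$ and $u=x_{s-m}$.

In the third group, each term $\langle q_t,x_t-x_\tau\rangle$ arises from fewer than $4k$ values of $s$, and $\beta^{|\tau-s|}\le2\beta^{|\tau-t|}$ for each of them. These terms contribute at most $16\gamma k^2\mathcal P\le\mathcal P$. By (10), $\sum_s\|\zeta_s\|^2\lesssim k^6Z_1^2$ over this group. The remaining terms therefore contribute at most
$$2\gamma\sum_{s,m}\beta^m\|\zeta_s\|\,\|x_{s+m}-2x_s+x_{s-m}\|\lesssim k^3Z_1\,\gamma\sum_m\beta^mZ_m\le\mathcal D/C.$$
For large $C$, this contribution is at most $\mathcal D/8$. So (12) shows that $\Psi$ is negligible, and hence so is $V[T-k,T]$. Inequality (8) completes the proof. ∎

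### A.3 Proof of Theorem 3.6

Let $N_t=\sqrt{Q_{t,t-1}}$, so that $\|v_t\|\le3N_t$. Since $\langle n_t-n_{t-1},v_t\rangle\ge0$, inequality (5) gives $N_t^2\le N_{t-1}^2+3\|b_{t-1}-b_{t-2}\|N_t$. Hence every run satisfies
$$N_t\le N_{t-1}+3\|b_{t-1}-b_{t-2}\|\qquad(t\geq2).\tag{13}$$

Fix $2\le s<T$. Let a primed run agree with the given one through $x_s$ and prune fully from round $s$ onward. By (13), $N'_t\le N_s+3B$ for all $t\ge s$.

Put $\delta_t=x_t-x'_t$ and $w_t=v_t-v'_t$. For $t>s$ we have $c_t'=n_t'$ and $\langle n'_t,\delta_t\rangle\le0$, so
$$\langle c_t-c'_t,\delta_t\rangle\ge\langle b_t,\delta_t\rangle-\langle b_{t-1},\delta_{t-1}\rangle-B\|w_t\|.$$
Apply Lemma 4.1 and sum over $s<t\le T$. Since $\delta_s=w_s=0$ and $\langle b_T,\delta_T\rangle\ge0$, we get $\frac18\sum\|w_t\|^2\le B\sum\|w_t\|$. By Cauchy–Schwarz, $\sum\|w_t\|^2\le64B^2(T-s)$.

Consequently, some $t\le T$ with $T-t<(T-s)/2$ satisfies $Q(w_t,w_t-w_{t-1})\lesssim B^2$. The triangle inequality for $\sqrt Q$ gives $N_t\le N_s+O(B)$. Repeating the argument from $t$ until we reach $T$ yields
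$$N_T\le N_s+O\big(B\log(2+T-s)\big).$$
Let $m=\min(T-1,\lceil R^2/B^2\rceil)$. By (4), some $s\in(T-m,T]$ has $N_s\lesssim R/\sqrt m$. Thus $N_T\lesssim R/\sqrt T+B\log(2R/B)$.

Finally, (2) gives $\|\eta F(x_T)+n_T\|\lesssim B+N_T$. Since $n_T$ is normal at $x_T$, we conclude that $\eta\operatorname{Gap}(x_T)\lesssim R(B+N_T)$. ∎

## B Missing Proofs of the Lower Bounds

Both constructions specify a compact convex set $\mathcal Y$, a skew-symmetric matrix $M$ with $\|M\|\le1/4$, a vector $f$, and a center $y_0$. Both players use $\mathcal Y$, and the first pays the second
$$\eta^{-1}\big(\langle x^2,Mx^1\rangle+\langle f,x^2-x^1\rangle\big).$$
In this appendix, $x_t$ denotes the action of one player. We center the regularizer at $y_0$, so that $x_0=\Pi(y_0)$ and $b_0=y_0-x_0$. As long as the players' actions agree, the unconstrained iterate of each player obeys
$$y_t=x_{t-1}+b_{t-1}+M(2x_{t-1}-x_{t-2})+f.\tag{14}$$
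Translating $y_0$ to the origin gives an instance of Settings 1. Scaling $\mathcal Y$, $y_0$ and $f$ by $\chi$ scales iterates and excesses by $\chi$, and gaps by $\chi^2$.

### B.1 Proof of Theorem 3.4

We focus a slow wave on a constrained coordinate at time $T$. Let $\varepsilon$ be a small absolute constant, $\omega=\varepsilon/\sqrt T$ and $T_1=T+1/\omega$. By decreasing $k$, we may assume that $8\le k\le\sqrt T$. For a large integer $J$, put $\omega_j=j\omega/J$ for $1\le j\le J$. View $\mathbb C^J$ as a real Euclidean space, and take
$$\mathcal Y=\{z\in\mathbb C^J:\|z\|\le2\}\times[0,1],\qquad y_0=(J^{-1/2}\mathbf 1,0),\qquad f=(0,-\lambda/8),$$
$$M(z,\xi)=\big((\mathrm i\omega_jz_j)_j-\xi h,\ \langle h,z\rangle\big),\qquad h_j=\tfrac18J^{-1/2}e^{\mathrm i\omega_jT_1}.$$
The number $\lambda$ is fixed below.

**The free motion.** Suppose that $\xi$ stays at $0$. After multiplication by $\sqrt J$, a mode of frequency $\nu\le\omega$ obeys
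$$z_t=z_{t-1}+\mathrm i\nu\hat z_t,\qquad \hat z_t\doteq2z_{t-1}-z_{t-2},\qquad z_0=z_{-1}=1.$$
The characteristic roots are $\mu_\pm=\frac12(1+2\mathrm i\nu\pm\sqrt{1-4\nu^2})$, and both have modulus at most $1$. Moreover, $\mu_+=e^{\mathrm i\nu}+O(\nu^2)$, and the coefficient of $\mu_-^t$ in $z_t$ is $O(\nu^2)$. Hence, for $1\le t\le T$, both $z_t$ and $\hat z_t$ equal $e^{\mathrm i\nu t}+O(\varepsilon)$. In particular, the ball constraint is inactive. For $t\ge3$,
$$\hat z_t-\hat z_{t-1}=\mathrm i\nu(2\hat z_{t-1}-\hat z_{t-2})=\mathrm i\nu\big(e^{\mathrm i\nu t}+O(\varepsilon)\big).$$

Let $s_t=J^{-1}\sum_j\operatorname{Re}(\hat z_{j,t}e^{-\mathrm i\omega_jT_1})$, $\phi(u)=(\sin u)/u$ and $u_t=1+\omega(T-t)$. For large $J$, convergence of Riemann sums gives
$$s_t=\phi(u_t)+O(\varepsilon),\qquad s_t-s_{t-1}=\omega\big(-\phi'(u_t)+O(\varepsilon)\big)\quad(t\geq3).$$
We have $\phi'\le-0.3$ on $[1,2]$, $\phi(1)>0.84$, and $\phi\le1/2$ on $[2,\infty)$. For large $T$, it follows that
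$$s_T-s_t\ge\tfrac14\min\big(1,\omega(T-t)\big)\qquad(1\le t\le T).$$

**The last coordinate stays at zero.** Set $\lambda=s_T-\omega k/32$. Then
$$s_t-\lambda\le\tfrac\omega4\big(k/8-\min(k,T-t)\big).$$
Assume that $\xi=0$ before round $t$. By (14), the last coordinate of $y_t$ is $\frac18\sum_{\tau\le t}\pi_\tau(s_\tau-\lambda)$, where $\pi_\tau=\prod_{j=\tau}^{t-1}(1-\theta^i_j)$. The hypothesis gives $\pi_\tau\ge1/2$ for $\tau\ge T-k$.

If $t\le T-k/8$, every term of the sum is nonpositive. Otherwise, the rounds $T-k\le\tau\le T-k/2$ contribute at most $-\frac\omega4\cdot\frac3{32}k^2$, while all positive terms together contribute at most $\frac\omega4\cdot\frac1{32}k^2$. By induction, $\xi=0$ through round $T$.

Finally, $z_T-\hat z_T=O(\omega^2)$ in every mode, so the last coordinate of $Mx_T+f$ is $\omega k/256+O(\omega^2)$. Deviating to $\xi=1$ shows that $\eta\operatorname{Gap}\gtrsim k/\sqrt T$. Scaling to radius $R$ proves the theorem. ∎

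### B.2 Proof of Theorem 3.5

**The game.** Let $\ell=32$ and $a=4(\rho+1)$. Choose $d\ge2$ with $7\ell\rho^{d-1}\le T<7\ell\rho^d$. For $1\le j\le d+1$, set
$$\ell_j=\ell\rho^{d-j},\qquad\kappa_j=\frac2{\ell_j},\qquad h_j=4-\frac{\kappa_j}{2(\rho-1)}.$$
Then $h_j\ge4-2/\ell$ and $h_{j+1}=h_j-\kappa_j/2$. Set $m_j=a/\kappa_j$ for $j\ge2$. Set $\lambda_1=0$, and $\lambda_j=(a-h_{j+2})/m_j\le\kappa_j$ for $2\le j\le d-1$.

Define integer times by $t_{d-1}=T-\ell_{d-1}/2$ and $t_{j-1}=t_j-m_j$, and put $m_1=t_1-\frac12$. Since $\sum_{j\ge2}m_j\le6\ell_1$, we have $t_1\ge\ell_1/2$. Also, $\kappa_1m_1\le14\rho$.

Let $\mathcal Y=\Delta_d\times[0,w]\subset\mathbb R^{d+1}$, where $\Delta_d$ is the probability simplex and $w=\rho R/B$. Let $M$ be the skew-symmetric matrix whose only nonzero entries below the diagonal are
$$M_{j+1,j}=\kappa_j,\qquad M_{j+2,j}=-\lambda_j.$$
Then $\|M\|\le4\kappa_d=1/4$. With $e_j$ denoting the standard basis, take $f=0$ and
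$$y_0=h_1e_1+(h_2-\kappa_1m_1)e_2+(h_3-a)e_3 .$$
Terms with indices out of range are read as zero. Direct substitution gives
$$y_0[i]-\lambda_{i-2}m_{i-2}+\kappa_{i-1}m_{i-1}=h_i.\tag{15}$$
It also shows that $z_i\doteq h_i-\kappa_im_{i+1}+\lambda_im_{i+2}$ satisfies
$$-3\le z_1\le0,\qquad z_i=0\quad(2\le i\le d-1).\tag{16}$$

**The trajectory.** Let $\phi_j(t)$ be $\frac12+(t-t_j)/\ell_j$ clipped to $[0,1]$. We claim that, without pruning,
$$x_t=e_1+\sum_{j=1}^{d-1}\phi_j(t)(e_{j+1}-e_j)\qquad(0\le t\le T).$$
That is, the iterate rests at $e_j$ and then crosses to $e_{j+1}$ in $\ell_j$ rounds.

Assume the claim before round $t$. By (14), $y\doteq y_t=y_0+MS$, where $S=x_{1:t-1}+x_{t-1}$ for $t\geq1$ and $S=0$ for $t=0$. In coordinates,
$$y[i]=y_0[i]-\lambda_{i-2}S_{i-2}+\kappa_{i-1}S_{i-1}-\kappa_iS_{i+1}+\lambda_iS_{i+2}.\tag{17}$$
Let $j$ be the smallest index with $t\le t_j+\ell_j/2$. For $i<j$, summing $\phi_i$ gives $\sum_{r>i}S_r=t-t_i+\frac12$. Hence $S_i=m_i$ for $i<j$ and $S_i=0$ for $i>j+1$, while
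$$S_j+S_{j+1}=m_j+t-t_j+\tfrac12,\qquad0\le S_{j+1}\le\tfrac12(\ell_j+1)\le m_{j+1}.$$
In particular, $S_j\le m_j+\ell_j$. If $S_{j+1}>0$, then also $S_j\ge m_j-\ell_j$.

*The two active coordinates.* By (15) and (17),
$$y[j]=h_j-\kappa_jS_{j+1},\qquad y[j+1]=h_{j+1}+\kappa_j(S_j-m_j).$$
Their difference is $y[j+1]-y[j]=2(t-t_j)/\ell_j$. Put $\tau=y[j]-1+\phi_j(t)$, so that $\tau\ge2-3/\ell>1$. Then
$$(y[j]-\tau)_+=1-\phi_j(t),\qquad(y[j+1]-\tau)_+=\phi_j(t).$$
Projection onto the simplex subtracts a common threshold and takes positive parts. It therefore suffices to show that $y[i]\le0$ for $i\ge j+2$, which includes $i=d+1$, and that $y[i]\le\tau$ for $i<j$.

*Later coordinates.* If $i\ge j+3$, or if $i=j+2$ and $S_{j+1}=0$, then (17) has no positive term. If $S_{j+1}>0$, then
$$y[j+2]=h_{j+2}-a+\lambda_j(m_j-S_j)+\kappa_{j+1}S_{j+1}\le-4\rho+2+2\rho<0.$$

*Earlier coordinates.* For $i<j$,
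$$y[i]=z_i-\kappa_i(S_{i+1}-m_{i+1})+\lambda_i(S_{i+2}-m_{i+2}).$$
By (16), $y[i]=z_i\le0$ for $i\le j-3$, and $y[j-2]\le\kappa_{j-2}\ell_j\le1$. If $S_{j+1}>0$, then $y[j-1]\le\kappa_{j-1}\ell_j\le1$. If $S_{j+1}=0$, then $S_j\ge(\ell_{j-1}+1)/2$, and
$$y[j-1]=h_{j-1}-\kappa_{j-1}S_j\le h_j-1\le\tau.$$
This proves the claim.

**The excess and the gap.** By (16), only the coordinates $1$ and $j-2,\dots,j+3$ of $y_t$ can be nonzero. Every term in (17) is $O(\rho)$, so $\|y_t\|=O(\rho)$ for all $0\le t\le T$. Since $w\geq\rho$, there is an absolute constant $C$ such that the joint excess is at most $C\rho$ and the translated game has radius at most $Cw$.

At round $T$ we have $x_T=e_d$ and $(Mx_T)[d+1]=\kappa_d=1/16$. Raising the last coordinate to $w$ shows that $\eta\operatorname{Gap}\ge w/16$.

Now scale by $\chi=R/(Cw)$. The radius becomes at most $R$, the excess becomes at most $B$, and
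$$\eta\operatorname{Gap}\ge\frac{\chi^2w}{16}=\frac{RB}{16C^2\rho}.$$
Each player has $d+1\le2+\log_\rho T$ coordinates. ∎

## C Auxiliary Lemma

For any vectors $x_a,\dots,x_T$, with $v_t=x_t-x_{t-1}$ and $\beta=1-\gamma$, define
$$\mathcal D=\sum_{a<s<t\le T}\beta^{t-s}\|v_t-v_s\|^2,\qquad Z_m^2=\sum_{s=a+m}^{T-m}\|x_{s+m}-2x_s+x_{s-m}\|^2 .$$

**Lemma C.1 (Scale Selection).** *For every $\Gamma\ge1$ there is an integer $J=O(\Gamma^2)$ with the following property. If $0<\gamma_0\le1/2$ and $T-a\ge2^J/\gamma_0$, then some $\gamma\in[2^{-J}\gamma_0,\gamma_0]$ satisfies*
$$\Gamma Z_1\,\gamma\sum_{m\ge1}\beta^mZ_m\le\mathcal D .$$

*Proof.* Let $n=T-a$, and extend $v_{a+1},\dots,v_T$ by even reflection to a $2n$-periodic sequence. By Parseval's identity, there is a finite measure $\mu$ on $(0,\pi]$ such that
$$Y_m\doteq\sum_{t\in\text{period}}\|v_{t+m}-v_t\|^2=\int4\sin^2\frac{m\omega}2\,d\mu,\qquad Z_m^2\le\int\frac{4\sin^4(m\omega/2)}{\sin^2(\omega/2)}\,d\mu .$$
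The second relation uses $x_{s+m}-2x_s+x_{s-m}=\sum_{j=1}^m(v_{s+j}-v_{s+j-m})$. Put
$$G(\gamma)=\int\frac{\omega^2}{\omega^2+\gamma^2}\,d\mu.$$
Then $Z_1^2\lesssim G(\gamma_0)$ and $G(\gamma)\le G(\gamma/2)\le4G(\gamma)$.

With $y=1-\cos\omega$, a geometric series gives
$$\gamma\sum_m4\beta^m\sin^2\frac{m\omega}2=\frac{2\beta(1+\beta)y}{\gamma^2+2\beta y}\gtrsim\frac{\omega^2}{\omega^2+\gamma^2}.$$
For $s,t\in(a,T]$, the copies of $s$ in the extension form two progressions of step $2n$, and every copy is at distance at least $|t-s|$ from $t$. Since $n\gamma\ge1$, this gives $\sum_m\beta^mY_m\lesssim\mathcal D$. Therefore $G(\gamma)\lesssim\gamma\mathcal D$.

Next, Cauchy–Schwarz and $|\sin(m\omega/2)|\le\min(1,m\omega)$ give
$$\Big(\gamma^2\sum_m\beta^mZ_m\Big)^2\le\gamma^3\sum_m\beta^mZ_m^2\lesssim\int\min\Big(\frac{\omega^2}{\gamma^2},\frac{\gamma^2}{\omega^2}\Big)d\mu\lesssim G(\gamma/2)-G(\gamma).$$

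Write $G_j=G(2^{-j}\gamma_0)$, and suppose that the desired inequality fails at $\gamma=2^{-j}\gamma_0$. Then $G_0>0$, and the estimates above give $G_j^2\le C\Gamma^2G_0(G_{j+1}-G_j)$ for an absolute constant $C$. Since $G_{j+1}\le4G_j$,
$$\frac1{G_j}-\frac1{G_{j+1}}\ge\frac1{4C\Gamma^2G_0}.$$
The left sides are nonnegative and sum to at most $1/G_0$. So the inequality fails for at most $4C\Gamma^2$ indices $j$, and $J=\lceil4C\Gamma^2\rceil$ suffices. ∎
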